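\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\gs}{\gamma_{\mathrm{sup}}}
\newcommand{\kf}{k_{\mathrm{feas}}}

\title{\LARGE One Argument for Collusion and Shill Bidding\\ under Weak Supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In a Vickrey-Clarke-Groves reverse auction, losing bidders may gain by colluding, and a single bidder may gain by using several identities. Karaca and Kamgarpour bounded both gains for markets with a weakly supermodular objective and perfectly substitutable supplies. Their proof treats the two manipulations separately. For shill bidding, it constructs a merged bid and appeals to incentive-compatibility. We obtain the same bounds from one three-line computation that needs neither step. It prices the manipulated allocation at true costs and applies the definition of the supermodularity ratio once. As in the original proof, the ratio is that of the market containing all submitted identities. An example shows that this is necessary.
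\end{abstract}

\section{Introduction}

In an electricity market, an operator buys power from generators whose costs it cannot observe. It selects the cheapest feasible dispatch on the basis of their bids, so the quality of the dispatch depends on whether the payment rule rewards honest bids. The Vickrey-Clarke-Groves (VCG) mechanism \cite{vickrey,clarke,groves} does so for a generator that acts alone under one name. It offers no such guarantee against a coalition, or against a generator that bids under several names \cite{yokoo,ausubel}.

Previous work has identified conditions that exclude these manipulations. For combinatorial auctions, shill bidding is unprofitable under VCG when the surplus is submodular in the set of bidders \cite{yokoo,ausubel}, and core-selecting payments limit a shill bidder to its VCG utility \cite{day}. For reverse auctions, the corresponding condition is supermodularity of the market objective \cite{sessa,karaca19,thesis}. Network constraints often violate it. Karaca and Kamgarpour \cite{kk} therefore introduced a supermodularity ratio, modeled on the submodularity ratio of \cite{das}. Their main result, \cite[Theorem~1]{kk}, uses this ratio to bound the gain of losing bidders from collusion and the gain of any bidder from shill bids.

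Our goal is a simpler proof of that theorem. The proof in \cite{kk}, the only one we know of, consists of two separate chains of estimates. The chain for shill bidding passes through an auxiliary auction in which the shills are merged into one bidder. The same route is taken for supermodular markets in \cite{karaca19,thesis}.

Our contributions are as follows. First, we derive all the bounds of \cite[Theorem~1]{kk} from a single computation, with the same constants and hypotheses. The idea of pricing a manipulated allocation at true costs is not ours. It is the classical argument for the truthfulness of VCG \cite{groves}, and it is used for collusion in \cite{kk}. Our observation is that it applies directly to shill bids as well, so the auxiliary auction can be dropped. Second, we shorten the proof of the lower bound on the ratio in \cite[Theorem~2]{kk}. No result from the literature is used in either proof.

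Section~\ref{sec:mech} sets up the market and the two manipulations. Section~\ref{sec:main} proves the profit bounds in Theorem~\ref{thm:main} and the bound on the ratio in Theorem~\ref{thm:ratio}. Section~\ref{sec:ex} works through an example.

\section{Market framework}\label{sec:mech}

We use the model of \cite{kk}. There are $t$ types of supply and a finite set $L$ of bidders. Bidder $l$ has a true cost $c_l:\X_l\to\R_+$, with $0\in\X_l\subseteq\R_+^t$ and $c_l(0)=0$. Bids are submitted under a finite set $N$ of identities, which equals $L$ when there are no shills. The bid of identity $k$ is a function $b_k:\hat\X_k\to\R_+$, with $0\in\hat\X_k\subseteq\R_+^t$ and $b_k(0)=0$. For a profile $\B=\{b_k\}_{k\in N}$, the operator solves
\begin{equation}\label{eq:market}
J(\B)=\min_{x\in\prod_k\hat\X_k,\;y}\ \sum_{k\in N}b_k(x_k)+d(x,y)\quad\text{s.t.}\quad g(x,y)\le 0.
\end{equation}
Here $y$ collects any further decision variables, $d$ is a further cost, and $g$ describes the constraints. Supplies of one type are perfect substitutes, meaning that $d$ and $g$ depend on $x$ only through $\sum_k x_k$. As in \cite{kk}, this is needed only for shill bidding.

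We set $J(\B)=\infty$ if \eqref{eq:market} is infeasible. Otherwise the minimum is assumed to be attained, and $(x^*(\B),y^*(\B))$ is the minimizer chosen by the operator. We write $\B_R$ for the bids of the identities in $R$, and $\B_{-R}$ for the remaining bids. Removing an identity $k$ means imposing $x_k=0$. Since $b_k(0)=0$, a removal never decreases $J$.

\subsection{VCG payments}

With the Clarke pivot rule, identity $k$ is paid
\begin{equation}\label{eq:vcg}
p_k(\B)=b_k(x_k^*(\B))+J(\B_{-k})-J(\B).
\end{equation}
Whenever payments are evaluated, the mechanism is assumed to be well-defined, that is, every $J(\B_{-k})$ is finite. Let $\C=\{c_l\}_{l\in L}$. The utility of a truthful bidder $l$ is its payment minus its cost, namely
\begin{equation}\label{eq:truth}
u_l(\C)=J(\C_{-l})-J(\C).
\end{equation}

\subsection{Collusion and shill bidding}

In both manipulations, a set $K\subseteq L$ replaces its truthful bids $\C_K$ by bids $\B_S$, made under a set $S$ of identities. The resulting profile is $\B=(\C_{-K},\B_S)$. The bids $\C_{-K}$ are fixed, and nothing below requires them to be truthful. Let $z_l$ be the quantity that bidder $l\in K$ must then deliver.
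\begin{itemize}
\item In \emph{collusion}, $S=K$ and $z_l=x_l^*(\B)$.
\item In \emph{shill bidding}, $K=\{l\}$ and $z_l=\sum_{k\in S}x_k^*(\B)$.
\end{itemize}
In either case, the profit of $K$ is
\begin{equation}\label{eq:profit}
U=\sum_{k\in S}p_k(\B)-\sum_{l\in K}c_l(z_l).
\end{equation}
This expression presupposes $z_l\in\X_l$, as does the utility in \cite{kk}.\footnote{If an undeliverable quantity is given infinite cost, then $U=-\infty$ and every upper bound on the profit holds trivially.} Finally, $\B_K^0$ denotes the bids in which each $l\in K$ offers all of $\X_l$ at price zero.

\section{Bounding coalitional manipulations}\label{sec:main}

We first recall the ratio introduced in \cite[Definition~2]{kk}.

\begin{definition}\label{def:ratio}
The \emph{supermodularity ratio} of the market with identities $N$ is the largest $\gs\in[0,1]$ such that
\[
\gs\sum_{k\in S}\big[J(\B_{R\setminus\{k\}})-J(\B_R)\big]\le J(\B_{R\setminus S})-J(\B_R)
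\]
for every bid profile $\B$ that the market admits and all $S\subseteq R\subseteq N$ with $J(\B_{R\setminus S})<\infty$. The objective is \emph{weakly supermodular} if $\gs>0$.
\end{definition}

The next statement is \cite[Theorem~1]{kk}. The ratio in it belongs to the market that receives the manipulated profile, so for shill bidding $N$ includes the shills. The proof in \cite{kk} uses the ratio in the same way.

\begin{theorem}\label{thm:main}
Consider the VCG mechanism \eqref{eq:market}--\eqref{eq:vcg}. Suppose that the market receiving the manipulated profile has supermodularity ratio $\gs>0$.
\begin{itemize}
\item[(i)] If the bidders in $K$ lose when truthful, that is, $x_l^*(\C)=0$ for all $l\in K$, then their profit from any joint deviation $\B_K$ satisfies
\[
U\le(\gs^{-1}-1)\big[J(\C)-J(\C_{-K},\B_K)\big]\le(\gs^{-1}-1)\big[J(\C)-J(\C_{-K},\B_K^0)\big].
\]
\item[(ii)] The profit of any bidder $l$ from any shill bids $\B_S$ satisfies
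\[
U-u_l(\C)\le(\gs^{-1}-1)\big[J(\C_{-l})-J(\C_{-l},\B_S)\big]\le(\gs^{-1}-1)\big[J(\C_{-l})-J(\C_{-l},\B_l^0)\big].
\]
\end{itemize}
\end{theorem}

\begin{proof}
In (i), the optimal solution for $\C$ remains feasible without $K$, so $J(\C_{-K})=J(\C)$. In (ii), $J(\C_{-K})-J(\C)=u_l(\C)$ by \eqref{eq:truth}. In both cases $J(\B_{-S})=J(\C_{-K})$ is finite, and we treat them together.

Take the optimal solution $(x^*,y^*)$ for $\B$. Assign $z_l$ to each $l\in K$ in place of the quantities of $S$, and keep everything else. In (i) this changes nothing, and in (ii) it preserves the total supply. The values of $d$ and $g$ are thus unchanged, and the allocation is feasible for $\C$. Pricing it with $\C$ gives
\begin{equation}\label{eq:reprice}
J(\C)\le J(\B)-\sum_{k\in S}b_k(x_k^*)+\sum_{l\in K}c_l(z_l).
\end{equation}
Substitute \eqref{eq:vcg} into \eqref{eq:profit}. Bound the first sum by Definition~\ref{def:ratio} with $R=N$, and the rest by \eqref{eq:reprice}:
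\begin{equation}\label{eq:key}
\begin{aligned}
U&=\sum_{k\in S}\big[J(\B_{-k})-J(\B)\big]+\Big[\sum_{k\in S}b_k(x_k^*)-\sum_{l\in K}c_l(z_l)\Big]\\
&\le\gs^{-1}\big[J(\C_{-K})-J(\B)\big]+\big[J(\B)-J(\C)\big]\\
&=(\gs^{-1}-1)\big[J(\C_{-K})-J(\B)\big]+\big[J(\C_{-K})-J(\C)\big].
\end{aligned}
\end{equation}
The last bracket is $0$ in (i) and $u_l(\C)$ in (ii), which proves the first inequality of each part.

Pricing the same allocation with $(\C_{-K},\B_K^0)$ gives
$J(\C_{-K},\B_K^0)\le J(\B)-\sum_{k\in S}b_k(x_k^*)\le J(\B)$.
Since $\gs^{-1}-1\ge0$, the second inequality of each part follows.
\end{proof}

The two brackets in the middle line of \eqref{eq:key} have a plain meaning. The first, with its factor $\gs^{-1}$, bounds what VCG pays on top of the bids. The second bounds what $K$ would earn if it were paid exactly its bids.

Let us compare this with the proof in \cite{kk}, which has a six-step chain for each part. For part (ii), that proof defines the merged bid
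\[
\tilde b_l(z)=\min\Big\{\sum_{k\in S}b_k(x_k)\ :\ x_k\in\hat\X_k,\ \sum_{k\in S}x_k=z\Big\}.
\]
It then argues that merging preserves the optimal value, rewrites the shill profit in terms of the VCG utility of the merged bidder, and invokes dominant-strategy incentive-compatibility. All four steps are absent above. Their role is played by \eqref{eq:reprice}, which part (i) needs in any case. In particular, we never have to ask whether the minimum defining $\tilde b_l$ is attained, or how ties are broken in the merged auction.

The proof uses only one of the inequalities in Definition~\ref{def:ratio}, the one for the submitted profile, the set $S$, and $R=N$. Hence $\gs$ may be replaced by any number in $(0,1]$ that satisfies this one inequality.

It remains to see when the hypothesis $\gs>0$ holds. This is answered by \cite[Theorem~2]{kk}. We use the monotonicity argument given there, but avoid its four cases by never dividing.

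\begin{theorem}\label{thm:ratio}
Let $\kf\ge1$ be the largest number of identities that can be removed from an admitted profile on $N$ with \eqref{eq:market} remaining feasible. Then $\gs\ge1/\kf$.
\end{theorem}

\begin{proof}
Let $S\subseteq R\subseteq N$ and $J(\B_{R\setminus S})<\infty$. Then $J(\B_{N\setminus S})<\infty$, so $|S|\le\kf$. Removals never decrease $J$, so each of the $|S|$ terms $J(\B_{R\setminus\{k\}})-J(\B_R)$ is at most $J(\B_{R\setminus S})-J(\B_R)\ge0$. Their sum is therefore at most $\kf\,[J(\B_{R\setminus S})-J(\B_R)]$.
\end{proof}

\section{A numerical example}\label{sec:ex}

The following market is a version with $n\ge2$ identities of the examples in \cite[Section~4.1]{kk} and \cite[Example~1]{sessa}. The operator needs at least $n$ units, and $d=0$. Each identity offers one indivisible block of fixed size, at any price. Bidders $1$ and $2$ each own a block of $n$ units, with costs $1$ and $1+\epsilon$, where $0<\epsilon<1$. Under truthful bidding, $J(\C)=J(\C_{-2})=1$ and $u_2(\C)=0$.

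Now let bidder $2$ use $n$ identities, each offering one unit at price zero. Then $J(\B)=0$, and removing any nonempty set of shills raises the objective to $1$. Each shill is paid $1$, so $U=n-1-\epsilon$. Definition~\ref{def:ratio} applied to the set of all shills gives $\gs\le1/n$. Theorem~\ref{thm:ratio} gives $\gs\ge1/n$, because $\kf=n$. Both bounds in Theorem~\ref{thm:main}(ii) thus equal $n-1$, and the profit approaches this value as $\epsilon\to0$. The same numbers apply to part (i) if the $n$ identities are separate bidders, each with cost $(1+\epsilon)/n$.

The example also shows why the ratio must account for the shills. The original two-bidder market has $\kf=1$ and hence ratio $1$. Using that ratio in part (ii) would give the false bound $U\le0$.

\section{Conclusion}

We reproved the bounds of Karaca and Kamgarpour on collusion by losing bidders and on shill bidding in weakly supermodular markets. Both follow from adding the inequality that defines the supermodularity ratio to the inequality obtained by pricing the manipulated allocation at true costs. Shill bidding needs no separate argument, merged bid, or appeal to incentive-compatibility.

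\end{document}
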